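# Sharp Thresholds for Instance-Based Trace Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of deletion-channel traces is Levenshtein sufficient for $s\in\{0,1\}^n$ if no other length-$n$ string could have produced it. Suppose $s$ contains $\ell n$ consecutive copies of a fixed block $A$ of length $r$, and the deletion probability is a constant $p$. Mazooji and Shomorony proved that $e^{cn}$ traces are then insufficient with high probability for $c<\ell\log\frac1{1-p^r}$. We replace this constant by $\ell\gamma(A,p)$, where $\gamma$ is defined by products of two explicit $r\times r$ matrices. The new constant is strictly larger whenever $r\ge2$. It is best possible for $p\le1/2$, and it is the exact threshold of purely periodic strings for every $p$. For $p>1/2$, we show that every string needs exponentially many traces and find the optimal exponent, while for $p<1/2$ some strings need only polynomially many. We also find the threshold of strings with a fixed number of long runs when $p$ is small relative to the run lengths.

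## I. Introduction

Trace reconstruction asks for the recovery of a string $s\in\{0,1\}^n$ from several of its subsequences, called traces. It goes back to Levenshtein [1], who required that the traces leave only one candidate for $s$. In the probabilistic model of Batu et al. [2], each trace is obtained by deleting the bits of $s$ independently with probability $p$.

When a small probability of error is allowed, $\exp(O(\log^{1/3}n))$ traces suffice for a uniformly random string [3]. For worst-case strings, recent preprints give a quasipolynomial upper bound [4] and a superpolynomial lower bound [5]. These upper bounds do not say when the traces rule out every other string.

Mazooji and Shomorony [6] studied that question instance by instance, through the probability $\mathcal D(s,T)$ that $T$ traces of $s$ are consistent with a second length-$n$ string. Their main theorem concerns strings containing $A^{\ell n}$, where $|A|=r$. It states that
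$$\mathcal D(s_n,T_n)\to1\quad\text{if } T_n=O(e^{cn}),\quad c<\ell\log\frac1{1-p^r}.\tag{1}$$
They also prove the analogue for $\ell n^a$ copies. Their argument considers the deletion of one whole copy of $A$. They do not prove a matching condition for $\mathcal D\to0$, and we know of no later improvement of (1).

We determine the exact exponential cost of a repeat. This requires controlling all competing strings, including those that look nothing like $s$. To show that the resulting constant is optimal, we construct, for every $p<1/2$, strings that are determined with certainty by polynomially many traces, and use them as padding around the repeat.

Several of our tools have earlier sources. Peres and Zhai [7] used greedy matching in trace reconstruction. The universality of the alternating supersequence is folklore, and supersequences for Markov sources and transfer matrices for periodic supersequences appear in work on DNA synthesis [8], [9]. The lower spectral radius is due to Gurvits [10], and our calculation for $A=01$ follows the antinorm method of [11]. Property (P4) below resembles the self-matching property of synchronization strings [12].

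## II. Preliminaries

All strings are binary and all logarithms are natural. We fix $0<p<1$ and set $q=1-p$. We write $t\preceq y$ if $t$ is a subsequence of $y$, $x[i,j]$ for the substring $x_i\cdots x_j$, and $\operatorname{tr}(s)$ for a random trace of $s$. A string is *primitive* if it is not a power of a shorter string. Subscripts of a block $A$ are read modulo $|A|$. For a nonnegative matrix, $\|\cdot\|$ is the largest row sum.

**Definition 1** ([6]). The *Levenshtein difficulty* $\mathcal D(s,T)$ is the probability that some $y\ne s$ with $|y|=|s|$ is a supersequence of all of $T$ independent traces of $s$.

**Definition 2.** Let $|s_n|=n$. We call $c^*$ a *lower threshold* for $\{s_n\}$ at scale $n^a$ if $\mathcal D(s_n,T_n)\to1$ whenever $T_n=O(\exp(cn^a))$ with $c<c^*$. It is *the threshold* if, in addition, $\mathcal D(s_n,T_n)\to0$ whenever $T_n=\Omega(\exp(cn^a))$ with $c>c^*$. The default scale is $n$.

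## III. Main Results

We first define the constant that replaces $\log\frac1{1-p^r}$.

**Definition 3.** Let $|A|=r$, $b\in\{0,1\}$ and $0<z\le1$. Define the $r\times r$ matrix
$$W_b(z)_{jk}=\begin{cases}z^{-1}\,\mathbf 1[j=k],&A_j\ne b,\\[1mm] \dfrac{q\,(pz)^{(k-j-1)\bmod r}}{1-(pz)^r},&A_j=b.\end{cases}$$
For a nonempty string $y$, let $W_y=W_{y_1}\cdots W_{y_{|y|}}$, and put
$$\gamma(A,p)=\sup_{0<z\le1}\ \sup_y\ \frac r{|y|}\log\frac1{\|W_y(z)\|}.\tag{2}$$

Thus $e^{-\gamma/r}$ is the infimum over $z$ of the lower spectral radius of $\{W_0(z),W_1(z)\}$.

**Theorem 1.** *Fix a block $A$ of length $r$, $0<a\le1$ and $\ell>0$, with $r\ell\le1$ if $a=1$. Let $c^*=\ell\gamma(A,p)$.*

1. *If each $s_n$, for large $n$, contains the substring $A^{\lfloor\ell n^a\rfloor}$, then $c^*$ is a lower threshold for $\{s_n\}$ at scale $n^a$.*
2. *If $p<1/2$, or if $p=1/2$ and $a=1$, then $c^*$ is the threshold of some such sequence.*
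3. *For every $p$, the length-$n$ prefixes of $A^\infty$ have threshold $\gamma(A,p)/r$.*

In the range of part 2, the optimal constant in Theorems 1 and 3 of [6] is therefore $\ell\min_{|A|=r}\gamma(A,p)$.

To evaluate $\gamma$, let $\nu\in(0,1)$ be the root of $\sum_{k=1}^r qp^{k-1}\nu^{-k}=1$. Also let $\lambda$ be the spectral radius of $G=G_1\cdots G_r$, where, for $0\le d,d'<r$,
$$(G_i)_{dd'}=\begin{cases}\mathbf 1[d'=d-1],&A_{i+d}\ne A_i,\\ qp^{d'-d}\,\mathbf 1[d'\ge d],&A_{i+d}=A_i.\end{cases}$$

**Theorem 2.** *We have $\gamma(A^k,p)=k\gamma(A,p)$, and the following hold.*

1. *If $r\ge2$, then $\gamma(A,p)\ge r\log\frac1\nu>\log\frac1{1-p^r}$.*
2. *For every $p$, $\gamma(0,p)=\log\frac1q$ and $\gamma(01,p)=2\log\dfrac2{q+\sqrt{q^2+4pq}}$.*
3. *If $A$ is primitive, then $\gamma(A,p)\ge\log\frac1\lambda$, with equality when $p\le1/(12r^3)$.*

For example, for $A=01$ and $p=1/2$, the constant rises from about $0.288$ to about $0.424$. In general $1-\nu=q(p/\nu)^r$, so as $p\to0$ the gain over (1) is a factor of at least $r-o(1)$.

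Our next result shows that the repeat hypothesis can be dropped from an exponential lower bound precisely when $p>1/2$.

**Theorem 3.** *Let $\kappa=\frac12\log\frac1{4pq}$.*

1. *If $p<1/2$, there are an integer $C$ and strings $s_n$ with $\mathcal D(s_n,n^C)\to0$.*
2. *If $p\ge1/2$, then $\kappa$ is a lower threshold for every sequence $\{s_n\}$, and it is the threshold of some sequence.*

In particular, $\gamma(A,p)\ge r\kappa$ for $p>1/2$. This grows with $r$, whereas $\log\frac1{1-p^r}$ decays exponentially.

Finally, consider strings with a fixed number of runs, of lengths $\ell_in+O(1)$. In [6], $\max_i\ell_i\log\frac1q$ is shown to be a lower threshold, above which the Maximal Runs algorithm succeeds. Certainty turns out to require more traces.

**Theorem 4.** *Let $s_n$ have $M\ge2$ runs, of lengths $\ell_in+O(1)$, with $M$ and the $\ell_i>0$ fixed. Then*
$$c^*=\max_{i<M}(\ell_i+\ell_{i+1})\log\frac1q$$
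*is a lower threshold. It is the threshold if $2p<\ell_i$ for all $1<i<M$.*

The lower bound uses the competing string from [6, Lemma 1(3)]. Our contribution is the matching upper bound.

## IV. Concluding Remarks

Some parameter ranges remain open. For $p>1/2$, $a=1$ and $r\ell<1$, we determine the best constant for strings containing $A^{\lfloor\ell n\rfloor}$ only within a factor of two. By Theorems 1 and 3 and inequality (5) below, it lies between $\max(\ell\gamma,\kappa)$ and $\ell\gamma+(1-r\ell)\kappa$. We also do not settle optimality for $p=1/2$ with $a<1$, or the threshold in Theorem 4 for larger $p$.

Some restriction on $p$ is necessary in Theorem 2(3). For $A=0^{r-1}1$, retaining all the ones shows that $\lambda\ge q$ (see the proof of Lemma 4), while $\gamma\ge r\kappa$ for $p>1/2$.

Our results concern the number of traces. It would be interesting to find efficient algorithms that certify uniqueness at these thresholds.

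## V. Proof of Main Results

We work with two quantities that involve a single trace:
$$\delta(s)=\min_{|y|=|s|,\ y\ne s}\Pr(\operatorname{tr}(s)\not\preceq y),\qquad \sigma(s)=\min_{|y|=|s|-1}\Pr(\operatorname{tr}(s)\not\preceq y).$$
Both are defined to be $1$ for the empty string, and both are at least $q^{|s|}$. For any letter $b$,
$$t_1\not\preceq y_1\ \text{ and }\ t_2\not\preceq y_2\quad\Longrightarrow\quad t_1t_2\not\preceq y_1by_2.\tag{3}$$
Indeed, in an embedding, $t_1$ would end at or after $b$, and $t_2$ would begin at or before $b$.

**Lemma 1.** *Let $|s|=n\ge1$.*

1. *$1-T\delta(s)\le\mathcal D(s,T)\le2^ne^{-T\delta(s)}$.*
2. *$\sigma(u)\sigma(v)\le\sigma(uv)\le\min(\sigma(u),\sigma(v))$ for all $u,v$.*
3. *If $s=ubv$ and a length-$n$ string $y$ first differs from $s$ at the letter $b$, then $\Pr(\operatorname{tr}(s)\not\preceq y)\ge q\sigma(u)\sigma(v)$.*
4. *$q\sigma(s)^2\le\delta(s)\le\sigma(s)$.*

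*Proof.* (1) For the lower bound, use the minimizing $y$. For the upper bound, take a union bound over $y$.

(2) The lower bound follows from (3). For the upper bound, append $v$ to the minimizer for $u$, or prepend $u$ to the minimizer for $v$.

(3) Write $y=u\bar bv'$. With probability at least $q\sigma(u)\sigma(v)$, the letter $b$ is retained, $\operatorname{tr}(u)$ does not embed in $u$ minus its last letter, and $\operatorname{tr}(v)$ does not embed in $v'$ minus its first letter. Conditions on empty strings are omitted. An embedding in $y$ would then send $b$ to position $|u|+1$, which is impossible.

(4) The lower bound follows from parts 2 and 3. For the upper bound, extend the minimizer for $\sigma(s)$ by one letter so that it differs from $s$. ∎

By part 1, $c^*$ is a lower threshold at scale $n^a$ if $\delta(s_n)\le\exp(-c^*n^a+o(n^a))$, and it is the threshold if equality holds. The main work lies in the next two lemmas, proved in Section VI.

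**Lemma 2.** *For every $A$ and $p$, $\sigma(A^m)=\exp(-\gamma(A,p)m+o(m))$.*

**Lemma 3.** *For $p<1/2$ there are $\alpha,C>0$ with the following property. If $x$ is the stationary binary Markov chain that changes letter with probability $\alpha$ at each step, then $\sigma(x[1,n])\ge n^{-C}$ with probability $1-o(1)$.*

*Proof of Theorem 3.* Let $\delta_n=\max_{|w|=n}\delta(w)$. For $p<1/2$, Lemmas 1(4) and 3 give $\delta_n\ge n^{-O(1)}$, which proves part 1.

Let $p\ge1/2$. An alternating string of length $n-1$ contains every string of length less than $n/2$ as a subsequence. By the Chernoff bound,
$$\delta_n\le\Pr(\mathrm{Bin}(n,q)\ge n/2)\le e^{-\kappa n}.$$

For the converse, fix $p'<1/2$, put $q'=1-p'$, and choose $w$ attaining $\delta_n$ at deletion probability $p'$. For each competitor $y$, the deletion patterns whose trace does not embed in $y$ have probability at least $n^{-O(1)}$ under $p'$. By Hoeffding's inequality, this remains true if we keep only patterns retaining $q'n\pm n^{2/3}$ letters. On these patterns, the likelihood ratio of $p$ to $p'$ is at least
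$$\exp\Big(-n\Big[q'\log\frac{q'}q+p'\log\frac{p'}p\Big]-O(n^{2/3})\Big).$$
The bracket tends to $\kappa$ as $p'\uparrow1/2$. Hence
$$\delta_n=e^{-\kappa n+o(n)}\qquad(p\ge1/2),\tag{4}$$
which proves part 2. ∎

*Proof of Theorem 1.* Let $m=\lfloor\ell n^a\rfloor$ and $\gamma=\gamma(A,p)$. Lemma 1 gives $\delta(s_n)\le\sigma(s_n)\le\sigma(A^m)$, so part 1 follows from Lemma 2.

We next show that, uniformly in $w$,
$$\delta(A^mw)\ge e^{-\gamma m-o(m)}\,\delta(w).\tag{5}$$
By Lemmas 1(2) and 2, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $\sigma(u)\ge c_\epsilon e^{-(\gamma+\epsilon)|u|/r}$ for every substring $u$ of $A^\infty$. If a competitor $y$ first differs from $A^mw$ inside $A^m=ubv$, the non-embedding probability is at least
$$q\sigma(u)\sigma(vw)\ge q\sigma(u)\sigma(v)\delta(w).$$
Otherwise $y=A^my'$ with $y'\ne w$, and (3) bounds that probability below by $\sigma(A^m)\delta(w)$. This proves (5).

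For part 2, take $w$ attaining $\delta_{n-mr}$. Then $\delta(w)\ge n^{-O(1)}$ if $p<1/2$, and $\delta(w)\ge e^{-o(n)}$ if $p=1/2$, by (4). For part 3, write the prefix as $A^{\lfloor n/r\rfloor}w$, where $\delta(w)\ge q^r$. ∎

*Proof of Theorem 4.* Let $n_i$ be the run lengths. Swap the two letters at the boundary between runs $i$ and $i+1$. The new string contains every trace with a deletion in either run. Thus $\delta(s_n)\le q^{n_i+n_{i+1}}$, which gives the lower threshold.

For the converse, choose $p'>p$ with $2p'<\ell_i$ for all $1<i<M$. With probability $(1-o(1))q^{n_i+n_{i+1}}$, a trace preserves runs $i$ and $i+1$ and has at most $p'n$ deletions. For $c>c^*$, we therefore obtain such a trace $t_i$ for every $i<M$, with high probability.

Suppose a length-$n$ string $y$ contains all the $t_i$, and fix embeddings. The $k$th letter of $t_i$ lies at a position in $[k,k+p'n]$ in both $s_n$ and $y$. So the embeddings displace each source letter by at most $p'n$.

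Let $U_k$ be the set of positions of $y$ to which some embedding sends a letter of run $k$. These sets are disjoint, because two distinct runs either carry different letters or are separated by a run longer than $2p'n$. Since $|U_k|\ge n_k$ and $\sum_kn_k=n$, we have $|U_k|=n_k$. The embedding of $t_i$ therefore fills $U_i$ and $U_{i+1}$, so $U_i$ lies entirely before $U_{i+1}$. Hence $y=s_n$. ∎

Theorem 2 is proved in the appendix.

## VI. Proof of Lemmas 2 and 3

Let $x$ be an infinite string and $R$ its random set of retained positions. Define $J_y(j)$ as the least $k\ge j$ such that the retained letters of $x[j,k]$ do not form a subsequence of $y$. Let $F_y(j)$ be the same quantity when nothing is deleted. Then $J_y(j)$ is nondecreasing in $j$ and nonincreasing in $R$, and
$$\operatorname{tr}(x[1,n])\not\preceq y\iff J_y(1)\le n.$$

We view $J$ as a pointer driven by greedy matching. It starts at the first retained position at or after $j$ and reads $y$. A letter equal to the one under the pointer is a *match* and moves the pointer to the next retained position. Any other letter is *skipped*. In particular, $J_{yy'}(j)=J_{y'}(J_y(j))$.

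We call $X_y=J_y(j)-j-|y|$ the *excess*. Without deletions, it is minus the number of skips.

### A. Analysis of periodic strings

Let $x=A^\infty$, and let $\Pr_j$ and $\mathsf E_j$ denote conditioning on $j\in R$. Positions beyond the pointer have not been examined, so the pointer is a Markov chain. A skip has excess $-1$, and a match has excess $d\ge0$ with probability $qp^d$. Therefore
$$\text{the sum of row } j \text{ of } W_y(z) \text{ equals } \mathsf E_j\,z^{X_y}.\tag{6}$$
These sums are at least $q^{|y|}$ and equal $1$ at $z=1$, so $0\le\gamma\le r\log\frac1q$. They depend on $A$ only through $x$, so $\gamma(A^k,p)=k\gamma(A,p)$. We may thus assume that $A$ is primitive.

**Lemma 4.** *Let $A$ be primitive.*

1. *For every rotation $A'$ of $A$ and $h\ge1$, $P_{A'}(h):=\Pr(\operatorname{tr}(A'^h)\not\preceq A'^{h-1})\ge\lambda^h$.*
2. *$\lambda\ge e^{-\gamma}$.*
3. *For every substring $u$ of $x$ and every $j$, $\Pr_j(J_u(j)=F_u(j))\ge q^{2r^2}\lambda^{|u|/r}$.*

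*Proof.* Suppose the pointer reads $x$ itself. If it is at $i+d$ when it is about to read $x_i$, call $d$ the *lag*. A lag divisible by $r$ forces a match, so the lag never drops below a multiple of $r$ that it has reached or passed. The matrix $G_i$ gives the transitions among the lags $0,\dots,r-1$.

(1) We have $P_A(h+1)=\sum_{d<r}qp^d(G^h\mathbf 1)_d$, so $P_A(h)^{1/h}\to\lambda$. Also $P_A(h+h')\le P_A(h)P_A(h')$, since saving a copy of $A$ in either part saves a copy overall. Hence $P_A(h)\ge\lambda^h$. Rotating $A$ cyclically permutes the factors of $G$ and preserves $\lambda$.

(2) Conjugating $W_A(z)$ by $\operatorname{diag}(1,z,\dots,z^{r-1})$ gives the matrix with entries
$$\sum_{k\ge0}z^{kr}\Pr(\text{reading } A \text{ takes lag } d \text{ to lag } d'+kr).$$
This matrix tends to $G$ as $z\to0$. By (2), $\|W_A(z)^k\|\ge e^{-\gamma k}$ for all $k$, so its spectral radius is at least $e^{-\gamma}$. The claim follows from continuity of the spectral radius.

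(3) By periodicity, we may write $u=x[i,i+k-1]$ with $0\le j-i<r$. Each step is free of deletions with conditional probability at least $q$, which settles the case $k\le2r^2$.

Otherwise write $k=(r^2-r)+hr+k'$ with $h\ge0$ and $r^2\le k'<r^2+r$. By primitivity, a lag in $[1,r-1]$ drops during any $r$ deletion-free steps. So $r^2-r$ such steps bring it to zero, where it stays as long as there are no deletions.

Require no deletions in the first $r^2-r$ steps, lag less than $r$ after the next $hr$ steps, and no deletions in the last $k'$ steps. By part 1 and monotonicity in $R$, the middle requirement has conditional probability at least $\lambda^{h+1}\ge\lambda^{k/r}$. The other two cost a factor of at least $q^{2r^2}$. The final lag is zero, just as it is without deletions. ∎

*Proof of Lemma 2.* Let $|y|=mr-1$. Conditioning on the first retained position and using (6) gives
$$q(pz)^{r-1}\|W_y(z)\|\le\mathsf E\,z^{J_y(1)-mr}\le\|W_y(z)\|.\tag{7}$$
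By Markov's inequality, $\sigma(A^m)\le\|W_y(z)\|$. Fix $z$ and a string $v$, and let $y$ be a prefix of $v^\infty$. Then $\sigma(A^m)=O(\|W_v(z)\|^{mr/|v|})$. Optimizing over $z$ and $v$ proves the upper bound.

For the lower bound, let $Z(y)=\lceil J_y(1)/r\rceil$. This is the first number of copies of $A$ whose trace fails to embed in $y$. Put
$$\xi(y)=r(Z(y)-m),\qquad \Phi_m(z)=\min_{|y|=mr-1}\mathsf E\,z^{\xi(y)}.$$
With $0^0=1$ and $0^{-k}=\infty$ for $k>0$, the function $\Phi_m:[0,1]\to(0,\infty]$ is continuous.

Write a string of length $Nmr-1$ as $y=y^{(1)}b_1y^{(2)}\cdots b_{N-1}y^{(N)}$, where $|y^{(i)}|=mr-1$. Take copies of $A$ until their trace fails to embed in $y^{(1)}$, then fresh copies for $y^{(2)}$, and so on. By (3), this gives a coupling with
$$\xi(y)\le\xi_1+\dots+\xi_N,\qquad \xi_i\sim\xi(y^{(i)})\ \text{independent}.\tag{8}$$
In particular, $\Phi_{2m}\ge\Phi_m^2$.

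We claim that, for each $z\in[0,1]$, there is $c(z)>0$ with $\Phi_m(z)\ge c(z)e^{-\gamma m}$ for all $m$. For $z>0$, this follows from (2), (7) and $\xi(y)\le J_y(1)-mr+r$. For $z=0$, the expectation is infinite unless $A^{m-1}\preceq y$. In that case $y$ is a concatenation of at most $r$ substrings of $x$ and $r-1$ single letters. By Lemma 4, with probability at least
$$q^{2r^3+r}\lambda^m\ge q^{2r^3+r}e^{-\gamma m},$$
position $1$ is retained and all these parts have excess at most zero. Then $\xi(y)\le0$, proving the claim.

Fix $0<\phi<e^{-\gamma}$. As $m$ runs through the powers of two, the relatively open sets $\{z:\Phi_m(z)>\phi^m\}$ increase and cover $[0,1]$. By compactness, we can fix one $m$ with $\Phi_m(z)>\phi^m$ for all $z$.

We now use the Cramér–Chernoff theorem [13, Section 2.2]: for i.i.d. integrable real variables $\zeta_i$,
$$\lim_{k\to\infty}\Pr(\zeta_1+\dots+\zeta_k\le0)^{1/k}=\inf_{0<z\le1}\mathsf E\,z^{\zeta_1}.$$
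Fix an integer $h$ and let $N'=\lfloor N/h\rfloor$. If a string $v$ occurs $N_v$ times among the $y^{(i)}$, put $\lfloor N_v/N'\rfloor$ of the corresponding variables into each of $N'$ batches.

The batch sums are i.i.d. Each batch has at most $2h$ members, so their law belongs to a fixed finite family. Hence their total is nonpositive with probability at least $\phi^{mN}e^{-o(N)}$, uniformly in $y$. At most $2^{mr}N/h$ variables remain, and each is nonpositive with probability at least $q^{mr}$. By (8),
$$\liminf_{N\to\infty}\sigma(A^{mN})^{1/(mN)}\ge\phi\,q^{r2^{mr}/h}.$$
Lemma 1(2) extends this bound to exponents not divisible by $m$. Let $h\to\infty$ and then $\phi\uparrow e^{-\gamma}$. ∎

### B. Analysis of Markov strings

Let $p<1/2$. To prove Lemma 3, we show that for every $y$ of length $n-1$, a typical trace can be made non-embeddable in $y$ by undoing the deletions in $O(1)$ intervals of length $O(\log n)$.

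*Step 1: a fixed string matches about half the time.* Choose $0<\alpha<1/2$ with $\frac12+3\alpha/q<q$. The retained letters of $x$ form a symmetric Markov chain with flip probability $\beta\in(0,\alpha/q]$. Choose $\eta>0$ with $\frac12+3\beta<(1-\eta)q$.

Call $j$ *bad* for $v$ if $J_v(j)>j+(1-\eta)|v|$. This event depends only on $x$ and $R$ in $[j,j+|v|)$. We claim that, for some $c_0>0$ and every sufficiently long fixed $v$,
$$\Pr_{x,R}(j\text{ is bad for }v)\le e^{-c_0|v|}.\tag{9}$$

Let $\pi_t=\frac12+\theta_t$ be the probability of a match at step $t$, from any initial law of the letter under the pointer. After that step, the letter under the pointer equals $v_t$ with probability $(1-\beta)\pi_t$. Hence
$$\theta_{t+1}^2=(\theta_t-\beta\pi_t)^2\le\theta_t^2-\beta\theta_t+\beta^2.$$
Summing over $k=\lceil\beta^{-2}\rceil$ steps, the expected number of matches is at most $(\frac12+\beta)k+\frac1{4\beta}\le(\frac12+2\beta)k$.

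Apply Azuma's inequality to blocks of $k$ steps. Except with exponentially small probability, there are at most $(\frac12+3\beta)|v|$ matches. By Hoeffding's inequality, with a similar exception, $[j,j+(1-\eta)|v|]$ contains more retained positions than that. This proves (9).

*Step 2: four typical properties.* Let $H$ be the binary entropy function. Choose $0<\epsilon<\min(\eta/2,1/4)$ with
$$H(\epsilon)<c_0,\qquad 2H(2\epsilon)<(1-4\epsilon)\log\frac1{1-\alpha}.$$
Let $C_1=\lceil2/c_0\rceil$ and $L=\lceil C_0\log n\rceil$, with $C_0$ sufficiently large. With probability $1-o(1)$, the following hold for all strings $v$ and all $j,j'\le4n$.

- **(P1)** If $|v|\le L$, then $J_v(j)\le j+2L$.
- **(P2)** If $L\le|v|\le n$, the positions up to $4n$ that are bad for $v$ are covered by $C_1$ intervals of length $|v|$.
- **(P3)** If $|v|=L$, $F_v(j)\ge j+(1-\epsilon)L$ and $|j'-j|\ge L$, then $j'$ is not bad for $v$.
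- **(P4)** If $|v|=L$ and both $F_v(j)-j$ and $F_v(j')-j'$ are at least $(1-2\epsilon)L$, then $F_v(j)=F_v(j')$.

Property (P1) follows from $q>1/2$ and Hoeffding's inequality.

For the next two, note that the joint law of $(x,R)$ on $k$ disjoint intervals is at most $2^k$ times the product of its marginals, by the Markov property. A failure of (P2) gives $C_1$ bad positions at mutual distance at least $|v|$. Its probability is at most
$$\sum_{k\ge L}2^k(8ne^{-c_0k})^{C_1}=o(1).$$
In (P3), the string $v$ is determined by $x[j,j+L-1]$ and a set of at most $\epsilon L$ skipped indices. The failure probability is therefore at most $4(4n)^2e^{(H(\epsilon)-c_0)L}=o(1)$.

For (P4), fix $j<j'$ and both sets of skipped indices. These determine both pointer paths. If the endpoints differ, the paths never meet. Their simultaneous matches then impose at least $(1-4\epsilon)L$ equalities $x_i=x_{i'}$ with $i<i'$ and distinct $i'$. Each holds with probability at most $1-\alpha$ given the letters before $i'$. The failure probability is at most
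$$(4n)^2e^{2H(2\epsilon)L}(1-\alpha)^{(1-4\epsilon)L}=o(1).$$

*Step 3: cutting a competitor into pieces.* Fix $(x,R)$ satisfying (P1)–(P4) and any $y$ of length $n-1$. Cut $y$ into full windows of length $L$, followed by one shorter, possibly empty, window. *Repairing* a window $v$ means applying $F_v$ in place of $J_v$ to the pointer.

Call consecutive full windows $v_1,\dots,v_m$ *tracked* if there is $h_0\le2n$ such that the positions $h_e=F_{v_e}(h_{e-1})$ satisfy $h_e-h_{e-1}\ge(1-\epsilon)L$ for all $e$. Parse $y$ from left to right into pieces $u=v_1\cdots v_mv_{m+1}$, with $m\ge0$ maximal subject to $v_1,\dots,v_m$ being tracked. The last piece ends with the short window. For every other piece, maximality gives
$$F_u(j)\le j+|u|-\epsilon L\qquad(j\le2n).\tag{10}$$

Let $g=\lceil4/\epsilon\rceil$ and $B=2g+1$. We claim that, for a constant $C_2$, every piece $u$ and starting position $j\le2n$ satisfy the following.

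- **(a)** Without repairs, the excess is at most $6L$.
- **(b)** If $u$ is not last, the excess without repairs is at most $-\epsilon L$, unless $j$ lies in one of $C_2$ intervals of length at most $C_2L$.
- **(c)** With at most $B$ repairs, the excess can be made at most $-\epsilon L$, or at most $0$ if $u$ is last.

By (P1), every window here is entered at a position at most $4n$. Let $d$ be the pointer minus the corresponding $h_e$. On an unrepaired tracked window, if $|d|\ge L$, then (P3) shows that $d$ drops by at least $\epsilon L$. If $|d|<L$, then (P1) shows that its next value is at most $3L$. So $t$ such windows take $d$ to a value $d'$ with
$$d'\le\max(d-t\epsilon L,\,3L),\qquad\text{and}\qquad d'\le d-t\epsilon L\ \text{ if } d\le-L.\tag{11}$$
Their excess is at most $d'-d\le4L$, and $v_{m+1}$ adds at most $2L$. This proves (a), also when starting from an intermediate window.

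For (b), use (P2) if $m\le2g$. If $m>2g$ and $|j-h_0|\ge6L$, then (11) gives $d'-d\le-3L$ over the tracked windows. The total excess is then at most $-L$.

For (c), if $m\le2g$, repair every window and use (10), or $F_u(j)\le j+|u|$ for the last piece. Suppose $m>2g$. By (P4), a repaired tracked window either ends with $d=0$ or has more than $2\epsilon L$ skips. In the second case $d$ drops by at least $\epsilon L$. Repairs also preserve $d=0$.

Repair the first $g$ windows. If $d\ne0$ afterwards, their excess is at most $-8L$, and (a) finishes the argument.

If $d=0$, then $F_u(j)=F_{v_{m+1}}(h_m)$. Continue without repairs through window $m-g$, so that $d\le3L$, and repair the remaining $g+1$ windows. After window $m$ we have $d\le0$. The final pointer is thus at most $F_u(j)$, which proves (c).

*Step 4: boundedly many repairs suffice in total.* Let $K=\lceil C_2(C_2+7)/\epsilon\rceil$. At a boundary between pieces, let $j_k$ be the least pointer reachable from position $1$ with at most $kB$ repairs. Then $2n\ge j_0\ge j_1\ge\dots\ge j_K$.

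Let $j'_k$ be the corresponding values after a piece $u$ that is not last, and set
$$\Delta_k=j'_k-j_k-|u|+\epsilon L.$$
If $j_k$ is outside the intervals in (b), then $\Delta_k\le0$. We may take these intervals to be disjoint. The indices $k$ with $j_k$ in a given interval are consecutive. The first has $\Delta_k\le7L$ by (a). Each later one has $\Delta_k\le j_{k-1}-j_k$ by (c), and these bounds telescope to at most $C_2L$. Hence
$$\sum_{k=0}^K(j'_k-j_k-|u|)\le C_2(C_2+7)L-(K+1)\epsilon L\le0.$$
By induction, the average of the $j_k$, and therefore $j_K$, is at most one plus the number of letters read. Applying (c) to the last piece, we finish at a position at most $n$ with at most $B'=(K+1)B$ repairs.

*Step 5: the cost of the repairs.* Retaining all of $[j,j+L]$ implements a repair that starts at $j$. By monotonicity, $J_y(1)\le n$ under the retained set $R\cup S$, where $S$ is a union of at most $B'$ such intervals. There are at most $(4n+1)^{B'}$ choices of $S$.

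With probability $1-o(1)$, the string $x$ is such that (P1)–(P4) hold with probability at least $1/2$ over $R$. Fix such an $x$. For each $y$, some fixed $S$ then works with probability at least $\frac12(4n+1)^{-B'}$. The law of $R$ conditioned on $S\subseteq R$ is the law of $R\cup S$. Therefore
$$\sigma(x[1,n])\ge\tfrac12(4n+1)^{-B'}q^{B'(L+1)}=n^{-O(1)}.$$
This proves Lemma 3. ∎

## VII. Appendix

The identity $\gamma(A^k,p)=k\gamma(A,p)$ was proved after (6).

### A. Proof of Theorem 2(1)

Deleting any $r$ consecutive letters of $A^m$ leaves $A^{m-1}$. Hence $\sigma(A^m)\le a_{mr}$, where $a_N$ is the probability that $N$ positions contain no $r$ consecutive deletions. For $N\ge r$, we have $a_N=\sum_{k=1}^rqp^{k-1}a_{N-k}$, so $a_N\le\nu^{N-r}$ by induction. Lemma 2 gives $\gamma\ge r\log\frac1\nu$. Finally, for $r\ge2$,
$$\nu^r=\sum_{k=1}^rqp^{k-1}\nu^{r-k}<1-p^r.$$
∎

### B. Proof of Theorem 2(2)

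For $A=0$, we have $\sigma(0^m)=q^m$, and Lemma 2 applies.

For $A=01$, put $g=q/(1-p^2z^2)$ and $f=pzg$. Then $f\le g$, $f+g\le1$, and
$$W_0=\begin{pmatrix}f&g\\0&1/z\end{pmatrix},\qquad W_1=\begin{pmatrix}1/z&0\\g&f\end{pmatrix}.$$
Let $\mu$ be the positive root of $\mu^2=g\mu+f/z$. Since $f+g\le1$, we have $\mu\le1/z$. Since $g\ge q$ and $f/z\ge pq$, we have $\mu\ge\nu=\frac12(q+\sqrt{q^2+4pq})$.

Consider the column vectors $V_0=(\mu,1/z)$ and $V_1=(1/z,\mu)$. Then $W_0V_1=\mu V_0$, and
$$W_0V_0-\mu V_0=(1/z-\mu)\,(g-f,\ 1/z)\ge0.$$
By symmetry, $W_bV_{b'}\ge\mu V_b$ for all $b,b'$. The two vectors have the same maximum entry, so $\|W_y(z)\|\ge\nu^{|y|}$ for all $y$ and $z$. Thus $\gamma\le2\log\frac1\nu$, matching part 1. ∎

### C. Proof of Theorem 2(3)

The inequality is Lemma 4(2). For $r=1$, equality follows from part 2. Let $r\ge2$ and $p\le1/(12r^3)$.

Suppose $u$ is a substring of $x=A^\infty$ but $ub$ is not. Put $k=|u|$ and $\Lambda=\lambda^{(k+1)/r}$. We show that every row sum of $W_{ub}(z)$ is at least $\Lambda$.

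Without deletions, reading $ub$ involves a skip. With $\epsilon=1/(4r)$, Lemma 4(3) therefore gives
$$\Pr_j(X_{ub}\le-1)\ge q^{2r^2+1}\Lambda\ge(1-\epsilon)\Lambda.\tag{12}$$

Next, write $u=x[i,i+k-1]$ with $0\le j-i<r$, and let $h=\max(\lfloor k/r\rfloor-1,0)$. If $h\ge1$, compare the pointer with one started at $i+r$ and apply Lemma 4(1). This shows that the first $hr$ letters have excess at most $2r-1$ with probability at least $\lambda^{h+1}\ge\lambda^{k/r}$. If $h=0$, that excess is zero.

At most $2r$ letters of $ub$ remain. Their excess can reach $2r$ only if at least $2r$ of the next $4r$ positions are deleted. This has probability at most $(16p^2)^r\le p^r/r$. Since $\lambda\le P_A(1)=1-p^r$, we have $1-p^r/r\ge\lambda^{1/r}$. Thus
$$\Pr_j(X_{ub}\le4r-2)\ge\Lambda.\tag{13}$$
Combining (12), (13) and the weighted AM–GM inequality,
$$\mathsf E_j\,z^{X_{ub}}\ge\Lambda\big((1-\epsilon)z^{-1}+\epsilon z^{4r-2}\big)\ge\Lambda z^{\epsilon(4r-1)-1}\ge\Lambda.$$

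Every string $y$ can be parsed greedily into strings $ub$ of this kind, followed by one substring of $x$. Applying Lemma 4(3) to that last part gives $\|W_y(z)\|\ge q^{2r^2}\lambda^{|y|/r}$. Apply this bound to $y^N$, take $N$th roots, and let $N\to\infty$. We obtain $\|W_y(z)\|\ge\lambda^{|y|/r}$ for all $y$ and $z$, so $\gamma\le\log\frac1\lambda$. ∎
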